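\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\Tmin}{T_{min}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Prediction Diversity: A Proof by One Induction on the Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El Gamal, Tadrous and Eryilmaz studied a slotted network of capacity $C$ with Poisson arrivals of mean $C^{\gamma}$ per slot, $0\le\gamma\le1$. With arrivals independent across slots, their main theorem says that predicting every request a fixed number $T$ of slots ahead yields a {\bf prediction diversity gain} of $(1+T)(1-\gamma)$. We give a shorter, self-contained proof. Achievability follows from a single induction on the backlog, in the manner of Kingman, in which $T$ does not appear. It replaces both the reduction to a window of past arrivals and the large deviation analysis of that window, and it gives explicit outage bounds for every $C$. The same induction covers all causal work-conserving policies, as well as i.i.d.\ look-ahead times whose distribution does not depend on $C$.
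\end{abstract}

\section{A Shorter Route to Prediction Diversity}
\label{sec:Intro}

A network that learns of its requests early can spread a burst of demand over several slots, and so needs less spare capacity to keep outages rare. El Gamal, Tadrous and Eryilmaz~\cite[Theorem~1]{ETE10} quantified this benefit. When independent Poisson traffic has mean $C^\gamma$ per slot and the capacity is $C$, a look-ahead of $T$ slots multiplies the decay rate of the outage probability by $1+T$.

Their proof is sketched in~\cite{ETE10} and completed in~\cite[Lemma~1, Theorems~1 and~2]{TEE13}; we know of no other. It first treats $T=0$ with the Chernoff bound. For $T>0$, it shows that under first-in-first-out (FIFO) service an outage in slot $n$ requires more than $(T+1)C$ arrivals in the window of slots $n-2T,\dots,n-T$, and that this many arrivals in slot $n-T$ alone force an outage. It then finds the decay rates of these two events. Three observations let us shorten the argument.

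\begin{itemize}
\item Deadlines can be ignored when bounding the backlog, because expirations only remove requests. The look-ahead merely sets the {\bf threshold} at which the backlog causes an outage. A related viewpoint appears in Huang, Zhang, Chen and Liu~\cite{HZCL13}, where prediction shifts the delay distribution of an ordinary queue.

\item A geometric bound on the tail of a backlog can be carried from one slot to the next by {\bf induction}. This classical method is due to Kingman~\cite{K64,K70}. We do not invoke his theorem, since the step we need takes one display.

\item For Poisson arrivals, the {\bf utilization} itself can serve as the ratio of that geometric bound. There is no parameter to optimize and no equation to solve.
\end{itemize}

As a result, a computation of the size previously spent on $T=0$ proves achievability for every $T$. The window event, its tail analysis and the separate non-predictive case all disappear. We need no limit theorem, no steady-state argument and no optimality property of FIFO. For the converse we keep the single-slot burst of~\cite{ETE10}, which requires only the inequality $m!\le m^m$.

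Section~\ref{sec:Model} fixes the model. Section~\ref{sec:Div} proves the theorem and then reuses the induction for random look-ahead times. Section~\ref{sec:Conc} concludes.

\section{System Model}
\label{sec:Model}

Time is divided into slots $n=1,2,\dots$, and the network starts empty. At the start of slot $n$ it learns of $Q(n)$ new requests, where the $Q(n)$ are independent Poisson variables of mean $\lambda$. (Independence is implicit in~\cite{ETE10}; we show below that it cannot simply be dropped.) The network can serve $C$ requests per slot, where $C$ is a positive integer. For an integer look-ahead $T\ge0$, a request of slot $n$ may be served in any of the slots $n,\dots,n+T$. Otherwise it expires and leaves at the end of slot $n+T$, and that slot is in {\bf outage}. The non-predictive network is the case $T=0$.

Policies are causal: they act only on the requests announced so far. A policy is \emph{work-conserving} if in each slot it serves $C$ requests, or all of those present if there are fewer. FIFO is the work-conserving policy that serves in order of arrival. For fixed $T$ it coincides with earliest deadline first.

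Let $P_n$ be the probability that slot $n$ is in outage, and let $P(\text{outage})=\limsup_{n} P_n$. Our bounds are uniform in $n$, so they apply equally to a steady-state limit or a long-run average. With $\lambda=C^{\gamma}$ for a fixed $\gamma\in[0,1]$, the {\bf diversity gain} is
\[
d_P(\gamma)\triangleq\lim_{C\to\infty}\frac{-\log P(\text{outage})}{C\log C}.
\]

\section{Prediction Diversity}
\label{sec:Div}

We begin with a deterministic look-ahead, for which the diversity gain can be read off from two explicit bounds.

\begin{theorem}
\label{th:main}
Let $0<\lambda\le C$ and $m=(T+1)C+1$. In the above model, for every $n\ge1$,
\begin{equation}
\label{eq:main}
e^{-\lambda}\left(\frac{\lambda}{m}\right)^{m}\le P_{n+T}\le e^{C-\lambda}\left(\frac{\lambda}{C}\right)^{m},
\end{equation}
where the lower bound holds for every policy and the upper bound holds for FIFO. Consequently, for fixed $T\ge0$ and $0\le\gamma\le1$, FIFO achieves
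\[
d_P(\gamma)=(1+T)(1-\gamma),
\]
and no policy achieves more.
\end{theorem}

\begin{pf}
Put $\rho=\lambda/C\le1$, so that $\E\,\rho^{-Q(n)}=e^{-\lambda}\sum_{j\ge0} C^j/j!=e^{C-\lambda}$. Let $B(n)$ be the number of requests present in slot $n$ but not served in it, with $B(0)=0$. Work conservation gives
\[
B(n)\le\max\{B(n-1)+Q(n)-C,\,0\}.
\]
We show by induction on $n$ that
\begin{equation}
\label{eq:geo}
\Pr(B(n)\ge k)\le\rho^{k}\quad\text{for all integers }k.
\end{equation}
This is trivial if $n=0$ or $k\le0$. Otherwise, conditioning on $Q(n)$, which is independent of $B(n-1)$, we get
\begin{align}
\Pr(B(n)\ge k)&\le\Pr\big(B(n-1)\ge k+C-Q(n)\big)\nonumber\\
&\le\E\,\rho^{\,k+C-Q(n)}=e^{C-\lambda}\rho^{\,k+C}.
\label{eq:step}
\end{align}
The right side equals $(\rho e^{1-\rho})^C\rho^k$, which is at most $\rho^k$ because $\rho\le e^{\rho-1}$. This proves \eqref{eq:geo}.

Under FIFO, the requests left over from slot $n$ have priority over all later ones for the $TC$ services of the next $T$ slots. A request of slot $n$ can therefore expire only if $B(n)\ge TC+1$. Now \eqref{eq:step} with $k=TC+1$ is the upper bound in \eqref{eq:main}.

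No policy can serve $m$ requests in $T+1$ slots. Hence $P_{n+T}\ge\Pr(Q(n)=m)=e^{-\lambda}\lambda^m/m!$, and $m!\le m^m$ gives the lower bound.

Finally, let $\lambda=C^\gamma$. Since $m/C\to T+1$, both bounds in \eqref{eq:main} have logarithm $-(T+1)(1-\gamma)C\log C+O(C)$.
\end{pf}

The theorem is now proved. We add three comments on the bound and its hypotheses.

\begin{enumerate}
\item The upper bound in \eqref{eq:main} is the product of $(\rho e^{1-\rho})^C$ and $\rho^{TC+1}$. The first factor is the Chernoff bound used in~\cite{ETE10} for $T=0$. The second explains why the gain is linear in $T$: each slot of look-ahead moves the threshold $C$ steps further along a geometric tail.

\item The shorter argument is also sharper. If $\rho\in(0,1)$ is held fixed as $C$ grows, then \eqref{eq:main} gives, for FIFO,
\[
\frac{-\log P(\text{outage})}{C}\ge\rho-1-(T+1)\log\rho .
\]
This exceeds the exponent $(T+1)(\rho-1-\log\rho)$ obtained from the window event in~\cite[Theorem~2]{TEE13} by $T(1-\rho)$.

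\item Ergodicity and Poisson marginals alone would not suffice when $T\ge1$ and $\gamma<1$. Let $Q(n)$ be the stationary chain that repeats its last value with probability $1/2$ and is otherwise redrawn from the Poisson law. With probability at least $2^{-TC}\Pr(Q(1)=C+1)$, each of $L=TC+1$ given consecutive slots brings $C+1$ requests. These $(L+T)C+1$ requests have only $L+T$ slots available, so one of their $L$ deadline slots is in outage. Thus, under any policy,
\[
P(\text{outage})\ge 2^{-TC}\Pr(Q(1)=C+1)/L,
\]
and the diversity gain is at most $1-\gamma$.
\end{enumerate}

We return to independent arrivals. The proof of \eqref{eq:geo} used neither the deadlines nor the order of service, so it remains valid when both are changed. This recovers the random look-ahead result of~\cite[Lemma~2]{ETE10}, without its finite-support assumption and for every work-conserving policy.

\begin{corollary}
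Let the look-ahead times of the requests be i.i.d.\ nonnegative integers, independent of the arrival counts, with a distribution that does not depend on $C$. Let $\Tmin$ be the smallest value of positive probability. Then, for $0\le\gamma\le1$, every causal work-conserving policy achieves
\[
d_P(\gamma)=(1+\Tmin)(1-\gamma),
\]
and no policy achieves more.
\end{corollary}

\begin{pf}
Write $T=\Tmin$, let $p>0$ be its probability, and define $m$, $\rho$ and $B(n)$ as before. A request that expires in slot $n+T$ was waiting throughout slots $n,\dots,n+T$, so $(T+1)C$ others were served in those slots. Hence $B(n-1)+S\ge m$, where $S=Q(n)+\dots+Q(n+T)$ is independent of $B(n-1)$. By \eqref{eq:geo},
\[
P_{n+T}\le\E\,\rho^{\,m-S}=e^{(T+1)(C-\lambda)}\rho^{m}.
\]
The number of requests of slot $n$ with look-ahead $T$ is Poisson with mean $p\lambda$. If it equals $m$, slot $n+T$ is in outage under any policy, so $P_{n+T}\ge e^{-p\lambda}(p\lambda/m)^m$. Both bounds again have logarithm $-(T+1)(1-\gamma)C\log C+O(C)$.
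\end{pf}

\section{Conclusions}
\label{sec:Conc}

For independent Poisson arrivals with $\lambda\le C$, the backlog of any causal work-conserving scheduler has a tail bounded by $(\lambda/C)^k$, whatever the deadlines. The induction step that proves this, read at the threshold set by the look-ahead, is already the outage bound for FIFO. When $\lambda=C^\gamma$, a single burst of arrivals matches that bound on the scale $C\log C$, and the prediction diversity gain follows.

\end{document}
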